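# Marker-assisted classification without class labels and without conditional independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Diagnostic rules must often be built for disorders that have no gold standard. An auxiliary marker can then replace the missing labels, on the assumption that it is independent of the feature variables given disease status. This assumption is doubtful whenever symptoms affect the marker directly. We let the features shift a Gaussian marker by an unknown function with no smoothness or structure, and we leave the means and covariances unknown. An explicit condition on the range of this function separates two cases. If it fails, no classifier is uniformly consistent. If it holds, a classifier that sees no labels attains the minimax rate of fully supervised learning, up to a logarithmic factor, over every Vapnik–Chervonenkis class and adaptively in the margin exponent. When a known class has the larger marker variance, every bounded direct effect is allowed. The same rate holds for a nonparametric family of heteroscedastic markers. In contrast, neither the prevalence nor the error rate of the optimal rule can be estimated at any polynomial rate. Polynomial rates for classification are also lost with three classes, or with an arbitrarily small interaction between disease and features.

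**Keywords**

Classification rules; Conditional dependence; Gold standard; Latent class model; Minimax rate; Zeros of entire functions

## 1 Introduction

A classification rule can be easier to learn than the class probabilities behind it. The support vector machine (SVM), for example, targets the Bayes rule directly (Lin 2002). With labeled data, the attainable accuracy is governed by the size of the class of rules and by a margin condition, and it requires no smoothness of the class probabilities (Tsybakov 2004; Massart and Nédélec 2006).

For many disorders no labels exist. Wang et al. (2013) proposed to train a large margin classifier from an auxiliary marker that is normally distributed within each disease class. In their study of complicated grief, the features were symptom ratings and the marker was a score of functional impairment. Their pseudo-EM algorithm assumes that marker and features are independent given disease status. A symptom may well impair functioning whether or not the disorder is present, and dependence of this kind is a known source of bias in latent class analysis (Vacek 1985; Albert and Dodd 2004). Wang et al. examined weak dependence by simulation. As a nonparametric remedy, they suggested learning the regression of the marker on features and disease jointly with the classifier.

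The independence assumption also underlies co-training (Blum and Mitchell 1998), latent supervised learning (Wei and Kosorok 2013), learning under unknown class-conditional label noise (Scott, Blanchard and Handy 2013; Reeve and Kabán 2019), and unsupervised risk estimation (Steinhardt and Liang 2016). Three lines of work bear on removing it. Menon, van Rooyen and Natarajan (2016) and Cannings, Fan and Samworth (2020) allow feature-dependent label noise, and obtain consistency when the noisy label has the correct Bayes rule. Nonparametric mixtures of regressions (Huang, Li and Wang 2013; Kitamura and Laage 2018) estimate the dependence itself, at rates that depend on its smoothness. Moment conditions that are orthogonal to high order reduce the accuracy required of a nuisance estimate (Mackey, Syrgkanis and Zadik 2018; Jin, Mackey and Syrgkanis 2025; Bonhomme, Jochmans and Weidner 2026).

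In our problem, no noisy label with the correct Bayes rule is supplied. The direct effect of the features is only measurable, so it cannot be estimated at any rate. Even the effect of disease on the marker need not be identified.

We show that the Bayes rule can nevertheless be learned at the supervised rate, and we find the exact condition under which this is possible. The method compares candidate rules in pairs. On the region where two rules disagree, it asks whether the marker distribution is compatible with one class being the more probable throughout the region. Our main technical result says that the two possible answers are separated at a linear rate, uniformly over all nuisance parameters.

The starting point is classical. A zero of a Fourier or Laplace transform yields a function whose mean vanishes under every shift (see Mattner 1992, and Xiao et al. 2026 for a recent use). Bonhomme (2012) gives a general treatment of nuisance-free moments. Here the zeros are unknown and in general unidentified, and the separation inequality is what overcomes this. We also borrow estimation by pairwise tests from Birgé (1983) and kernel mean embeddings from Gretton et al. (2012).

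## 2 Methodology

### 2.1 Model framework and assumptions

Let $D\in\{1,-1\}$ be the disease status, $X\in\mathcal X$ the feature variables and $Z\in\mathbb R^r$ the markers. We observe $n$ independent copies of $(X,Z)$. Write $a(x)=E(D\mid X=x)$. The Bayes rule is $f^*=\operatorname{sign}(a)$, with $\operatorname{sign}(0)=1$. The excess misclassification rate of a rule $f:\mathcal X\to\{1,-1\}$ is
$$\mathcal E(f)=E\big[|a(X)|\,I\{f(X)\ne f^*(X)\}\big].$$
We impose no model on $a$ or on the distribution of $X$. For the markers we assume
$$Z\mid D=-1,X=x\ \sim\ N(m(x),\Sigma),\qquad Z\mid D=1,X=x\ \sim\ N(m(x)+\delta,\Sigma+W).\tag{1}$$
We call $m$ the direct effect and $\gamma=(\delta,W)$ the disease effect. All of $m$, $\gamma$ and $\Sigma$ are unknown. In the following conditions, the compact set $\Gamma$ and the constants $B$, $L\ge0$ and $\pi_0>0$ are known.

- **(c.1)** $\gamma\in\Gamma$, the eigenvalues of $\Sigma$ are at most $B$, and $\pi_0\le\Pr(D=1)\le1-\pi_0$. The function $m$ is measurable, with $|m(x)|\le B$ and $|m(x)-m(x')|\le L$ for all $x,x'$.
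- **(c.2)** For all $(\delta,W)$ and $(\delta',W')$ in $\Gamma$: (i) if $W=0$, then $|\delta|>2L$; (ii) if $W+W'=0$, then $|\delta+\delta'|>2L$.

When $L=0$, (1) is the model of Wang et al. (2013), and (c.2) says only that the two classes differ and cannot be interchanged. For general $L$, (c.2) holds if a known component of $\delta$ exceeds $2L$. It holds for *every* $L$ if a known marker component has the larger variance among the diseased.

### 2.2 Large margin classification when the disease effect is known

A special case shows why the direct effect need not be learned. Let $r=1$ and $W=0$, and let $\delta>0$ be known. Suppose that $Z=U+\delta D/2$, where $U\mid D,X\sim N(m_0(X),\Sigma)$ and $|m_0|<\delta/2$. Then $Y=\sin(\pi Z/\delta)$ equals $D\cos(\pi U/\delta)$, so
$$E(Y\mid X)=a(X)\,\exp\{-\pi^2\Sigma/(2\delta^2)\}\,\cos\{\pi m_0(X)/\delta\}.$$
This has the sign of $a(X)$, however irregular $m_0$ may be. An SVM with labels $\operatorname{sign}(Y_i)$ and weights $|Y_i|$ is therefore Fisher consistent.

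More generally, put $q_\gamma(s)=\delta^Ts+s^TWs/2$ for $s\in\mathbb C^r$. Under (1),
$$E(e^{s^TZ}\mid X=x)=e^{s^Tm(x)+s^T\Sigma s/2}\left\{\frac{1-a(x)}2+\frac{1+a(x)}2\,e^{q_\gamma(s)}\right\}.$$
Wherever $e^{q_\gamma(s)}=-1$, the term in braces equals $-a(x)$.

These points depend on $\gamma$, which cannot be estimated in a first step. For example, suppose that $D$ is a function of $X$. Adding a vector to $\delta$ and subtracting it from $m$ on the diseased region then leaves the observed distribution unchanged. The next procedure does not require a consistent estimate of $\gamma$.

### 2.3 Classification via pairwise comparisons

Let $\Theta$ be the set of $\vartheta=(\gamma,\Sigma,K)$ such that $\gamma\in\Gamma$, $0\preceq\Sigma\preceq BI$, $\Sigma+W\succeq0$, and $K$ is a nonempty compact subset of $\{u:|u|\le B\}$ with diameter at most $L$. The true value $\vartheta^*$ has $K$ equal to the closure of $m(\mathcal X)$.

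A *pair* for $\vartheta$ consists of two finite nonnegative measures $G=(G_1,G_{-1})$ on $K$. It generates the marker measure
$$Q_\vartheta(G)=G_1*N(\delta,\Sigma+W)+G_{-1}*N(0,\Sigma).$$
We say that $G$ *favors* class $d$ if $G_d-G_{-d}$ is a nonnegative measure. Its *imbalance* is then $e(G)=|G_d|-|G_{-d}|$, where $|\cdot|$ denotes total mass. On any region where $f^*=d$, the marker measure is generated by a pair that favors $d$.

We embed measures in the Hilbert space $\mathcal H=\bigoplus_{j\ge0}(\mathbb R^r)^{\otimes j}$ through
$$\Phi(z)=\big(z^{\otimes j}/(j!)^{3/4}\big)_{j\ge0},\qquad \Phi Q=\int\Phi\,dQ.$$
Since $\|\Phi(z)\|^2\le\exp(3|z|^{4/3}/2)$, there is a known $\sigma\ge1$ with $E(\|\Phi(Z)\|^2\mid D,X)\le\sigma^2$ throughout the model. Define
$$\mathcal C_d(\vartheta)=\{\Phi Q_\vartheta(G):G\text{ favors }d\},\qquad d=1,-1,$$
$$\mathcal C_0(\vartheta)=\{\Phi Q_\vartheta(G):|G_1|+|G_{-1}|=1,\ \min_d|G_d|\ge\pi_0\}.$$

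Let $\mathcal F$ be a class of rules with Vapnik–Chervonenkis (VC) dimension at most $V$, where $1\le V\le n$, and put
$$\varepsilon=V\log(en/V)/n.$$
Note that $\log(en)/n\le\varepsilon\le1$. Let $\mathbf P_n$ be the empirical distribution, and let $\mathcal T$ be the set of powers of $1/2$ in $[1/n,1]$. For $S\subset\mathcal X$ and $t\in\mathcal T$, define a truncated embedding and a tolerance by
$$\widehat\mu_t(S)=\frac1n\sum_{i:X_i\in S}\Phi(Z_i)\,I\{\|\Phi(Z_i)\|\le1/t\},\qquad \tau_t(S)=2\sigma^2t\,\mathbf P_n(S)+8\varepsilon/t.$$
The procedure has two steps.

**(Screening step)**—Call $\vartheta$ admissible if $\operatorname{dist}\{\widehat\mu_t(\mathcal X),\mathcal C_0(\vartheta)\}\le\tau_t(\mathcal X)$ for all $t\in\mathcal T$.

**(Comparison step)**—Let $S_d(f,g)=\{x:f(x)=d,\ g(x)=-d\}$, and set
$$J(\vartheta,f)=\sup_{g\in\mathcal F,\ d=\pm1,\ t\in\mathcal T}\Big[\operatorname{dist}\{\widehat\mu_t(S_d(f,g)),\mathcal C_d(\vartheta)\}-\tau_t(S_d(f,g))\Big]_+ .$$
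Choose an admissible $\widehat\vartheta$ and a rule $\widehat f\in\mathcal F$ that minimize $J$ to within $\varepsilon$. If no value is admissible, $\widehat f$ is arbitrary.

### 2.4 Markers without a parametric distribution

The procedure also applies without normality. Consider a scalar marker with
$$Z=U+\delta D/2,\qquad U\text{ independent of }D\text{ given }X.\tag{2}$$
Fix $0<\delta_0\le\delta_1$ and $\rho>0$, and write $\widetilde G(\omega)=\int e^{i\omega u}dG(u)$. Let $\mathcal U$ be the convex cone of finite nonnegative measures with finite second moment that satisfy
$$\operatorname{Re}\widetilde G(\omega)-|\operatorname{Im}\widetilde G(\omega)|\ge\rho|G|\qquad\text{for }0\le\omega\le\pi/\delta_0 .$$

- **(c.3)** The unknown $\delta$ lies in $[\delta_0,\delta_1]$. For every $x$, the law of $U$ given $X=x$ belongs to $\mathcal U$ and has second moment at most $B$.

For instance, let $U=m(X)+\xi$ with $\sup|m|<\delta_0/4$. Given $X$, let $\xi$ be any centered normal scale mixture with uniformly bounded variance, such as a Laplace, logistic or $t_3$ variable. Its scale and shape may change arbitrarily with $X$. By Jensen's inequality, (c.3) holds for some $\rho>0$ and $B$. Unlike (c.1), this condition requires the marker to be roughly centered.

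For model (2) we take $\vartheta=\delta$ and pairs $G\in\mathcal U^2$. The measure $Q_\vartheta(G)$ is the sum of $G_1$ shifted by $\delta/2$ and $G_{-1}$ shifted by $-\delta/2$. A pair favors $d$ if $G_d-G_{-d}\in\mathcal U$. We let $\Phi(z)$ be the function $\omega\mapsto e^{i\omega z}$ in the Sobolev space $\mathcal H=H^1[0,\pi/\delta_0]$. Then $\|\Phi(z)\|^2=\pi(1+z^2)/\delta_0$, so a bound $\sigma$ is again available. No screening is needed, and we set $\mathcal C_0(\vartheta)=\mathcal H$.

## 3 Theoretical Properties

Theorems 1 and 2 assume either model (1) with (c.1) and (c.2), or model (2) with (c.3). Their constants depend only on $r$, $\sigma$ and the known quantities in these conditions. All proofs are in the appendix.

We first show that marker measures favoring opposite classes are separated in proportion to their imbalance. The two measures may come from different nuisance values.

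**Theorem 1**—There is a constant $c>0$ with the following property. Suppose that $\operatorname{dist}\{\mathcal C_0(\vartheta),\mathcal C_0(\vartheta')\}\le c$. Let $G$ be a pair for $\vartheta$ and $G'$ a pair for $\vartheta'$, and suppose that they favor opposite classes. Then
$$\|\Phi Q_\vartheta(G)-\Phi Q_{\vartheta'}(G')\|\ge c\,\{e(G)+e(G')\}.$$

Our main result follows from this inequality.

**Theorem 2**—There is a constant $C$ such that, for every $n$, every class $\mathcal F$ as in Section 2.3 and every distribution in the model,
$$E\,\mathcal E(\widehat f)\le C\left[\inf_{f\in\mathcal F}\mathcal E(f)+\inf_{0<u\le1}\Big\{\frac{\varepsilon}{u}+u\Pr(|a(X)|\le u)\Big\}\right].\tag{3}$$
In particular, suppose that $f^*\in\mathcal F$ and that, for some $\alpha\ge0$,
$$\Pr(|a(X)|\le u)\le A\,u^\alpha\qquad\text{for }0<u\le1.\tag{4}$$
Then
$$E\,\mathcal E(\widehat f)\le C(1+A)\left\{\frac{V\log(en/V)}{n}\right\}^{(1+\alpha)/(2+\alpha)}.$$

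The classifier does not use $A$ or $\alpha$. If $f^*\in\mathcal F$ and $|a|\ge h>0$, then $u=h/2$ gives the bound $2C\varepsilon/h$. No term in (3) reflects the complexity of $m$, and the dimension of $X$ enters only through $V$. For linear rules that use $s$ of $p$ feature variables, $V$ is at most of order $s\log(ep)$.

The next theorem shows that neither condition (c.2) nor the exponent can be improved.

**Theorem 3**—Consider model (1) under (c.1), with $\Gamma$ nonempty, $\pi_0\le1/3$, and $B$ sufficiently large given $\Gamma$ and $L$.

- **a.** Suppose that (c.2) fails. Then there are two distributions in the model such that, for every $n$, every procedure has expected excess error at least $1/6$ under one of them. Both have $X\in\{1,2,3\}$, $|a|\equiv1$ and a threshold as Bayes rule.
- **b.** Let $\mathcal F$ have VC dimension $V$ with $3\le V\le n$, and let $\alpha\ge0$. For every procedure, even one that observes the labels, there is a distribution in the model with $f^*\in\mathcal F$ that satisfies (4) with $A=1$ and under which the expected excess error is at least $c_\alpha(V/n)^{(1+\alpha)/(2+\alpha)}$. Here $c_\alpha>0$ depends only on $\alpha$.

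Model (1) thus has no intermediate regime. Either the Bayes rule cannot be learned, or it can be learned at the supervised rate up to a logarithm.

This does not happen because the direct effect is harmless in general. Three neighboring problems admit no polynomial rate, even when every parameter other than the direct effect and the class probabilities is known.

**Theorem 4**—Let $X$ be uniform on $[0,1]$. Given $(D,X)$, let $Z$ be a scalar normal variable with variance one. Fix any $L>0$ and any known constants $\delta,\mu_1,\mu_2,\mu_3$, and let $m,m_1,m_{-1}$ range over the measurable functions into $[0,L]$. There is a constant $C$ such that, for all large $n$, each of the following minimax risks is at least $n^{-C/\log\log n}$:

- **a.** the mean absolute error for estimating the prevalence, or the error rate of $f^*$, in model (1) with $\pi_0=1/3$, even if it is known that $f^*\equiv1$;
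- **b.** the excess error for two classes with marker means $\delta+m_1(X)$ and $m_{-1}(X)$, even if the Bayes rule is known to be constant;
- **c.** the excess error for three classes with marker means $\mu_d+m(X)$, $d=1,2,3$, even if the Bayes rule is known to be constant.

When $\delta>2L$, Theorem 2 and part (a) apply to the same model. The optimal diagnostic rule can then be learned quickly, although its accuracy cannot.

## 4 Examples

### 4.1 The pseudo-EM criterion under a small direct effect

Consider the setting of Section 2.2 with $\Sigma=1$. Take the hinge loss criterion of Wang et al. (2013), with the reference densities $\phi_{\pm1}$ fixed at $N(\pm\delta/2,1)$. At a point $x$, its population version is
$$g\mapsto E\big[\log\{e^{-(1-g)_+}\phi_1(Z)+e^{-(1+g)_+}\phi_{-1}(Z)\}\mid X=x\big].$$
This function is strictly convex on $[-1,1]$ and decreases as $g$ moves away from that interval. Its maximum is therefore at $1$ or $-1$, according to the sign of $E\{\psi(Z)\mid X=x\}$, where
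$$\psi=\log\frac{\phi_1+e^{-2}\phi_{-1}}{e^{-2}\phi_1+\phi_{-1}}.$$
The function $\psi$ is odd and strictly increasing. If $m_0(x)>0$, the expectation is positive when $a(x)=0$, and hence also when $a(x)$ is slightly negative. An arbitrarily small direct effect can thus give the wrong sign. The same argument applies to any odd, strictly increasing, integrable score of the marker.

### 4.2 Large continuous direct effects

Let $\mathcal X=[0,1]^p$ and $\pi_0\le\Pr(D=1\mid X)\le1-\pi_0$. Assume (c.2) only for $L=0$. Let $m$ have any known bound and any known modulus of continuity. By compactness of $\Gamma$, (c.2) also holds for some $L>0$. Divide $\mathcal X$ into $M$ cubes on which $m$ varies by at most $L$, and run the procedure separately in each cube.

The combined rule satisfies (3) with $2M\varepsilon$ in place of $\varepsilon$. To see this, let cube $l$ have probability $p_l$ and contain $n_l$ observations. Given $n_l$, Theorem 2 holds within the cube with $2n\varepsilon/(n_l+1)$ in place of $\varepsilon$; this is trivial if $n_l<V$. Now multiply by $p_l$, use $p_lE\{1/(n_l+1)\}\le1/n$, and sum over $l$.

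The number $M$ does not depend on $n$. The smoothness of $m$ and the dimension of its domain therefore affect the constant but not the exponent.

## 5 Discussion

Conditional independence is not what makes marker-assisted classification possible. In model (1) it suffices that there are two classes and that the direct effect is common to both, subject to (c.2). Theorems 3 and 4 show that each of these requirements is needed. The proofs also allow $m(x)$ to be replaced by a random shift with any law on $K$, provided that, given $X$, it is independent of $D$ and of the normal error.

The results concern statistical rates, and we have not studied finite-sample performance. For model (1), the constant comes from a compactness argument and is not explicit. The exponential factor in Section 2.2 suggests that it is large for weak markers. We make no claim that $J$ can be minimized in polynomial time. One way to reduce the search is to fit the convex classifier of Section 2.2 over a grid of trial values on half of the data. Theorem 2 then applies to selection from this finite list on the other half, with $V$ logarithmic in its length.

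Lastly, Wang et al. (2013) left open the evaluation of a rule without a gold standard. Theorem 4(a) shows that, under unrestricted direct effects, evaluation is much harder than construction. If a few expert diagnoses can be afforded, they may be best spent on evaluation.

## References

Albert PS, Dodd LE. A cautionary note on the robustness of latent class models for estimating diagnostic error without a gold standard. Biometrics. 2004; 60:427–435.

Birgé L. Approximation dans les espaces métriques et théorie de l'estimation. Z Wahrsch Verw Gebiete. 1983; 65:181–237.

Blum A, Mitchell T. Combining labeled and unlabeled data with co-training. Conference on Computational Learning Theory. 1998.

Bonhomme S. Functional differencing. Econometrica. 2012; 80:1337–1385.

Bonhomme S, Jochmans K, Weidner M. Orthogonal moments in likelihood models. 2026. arXiv:2609.31561.

Boucheron S, Bousquet O, Lugosi G. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics. 2005; 9:323–375.

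Cai TT, Low MG. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. Annals of Statistics. 2011; 39:1012–1041.

Cannings TI, Fan Y, Samworth RJ. Classification with imperfect training labels. Biometrika. 2020; 107:311–330.

Gretton A, Borgwardt KM, Rasch MJ, Schölkopf B, Smola A. A kernel two-sample test. Journal of Machine Learning Research. 2012; 13:723–773.

Huang M, Li R, Wang S. Nonparametric mixture of regression models. Journal of the American Statistical Association. 2013; 108:929–941.

Jin J, Mackey L, Syrgkanis V. It's hard to be normal: the impact of noise on structure-agnostic estimation. 2025. arXiv:2507.02275.

Kitamura Y, Laage L. Nonparametric analysis of finite mixtures. 2018. arXiv:1811.02727.

Lin Y. Support vector machines and the Bayes rule in classification. Data Mining and Knowledge Discovery. 2002; 6:259–275.

Mackey L, Syrgkanis V, Zadik I. Orthogonal machine learning: power and limitations. International Conference on Machine Learning. 2018.

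Massart P, Nédélec É. Risk bounds for statistical learning. Annals of Statistics. 2006; 34:2326–2366.

Mattner L. Completeness of location families, translated moments, and uniqueness of charges. Probability Theory and Related Fields. 1992; 92:137–149.

Menon AK, van Rooyen B, Natarajan N. Learning from binary labels with instance-dependent corruption. 2016. arXiv:1605.00751.

Pinelis I. Optimum bounds for the distributions of martingales in Banach spaces. Annals of Probability. 1994; 22:1679–1706.

Reeve HWJ, Kabán A. Classification with unknown class-conditional label noise on non-compact feature spaces. 2019. arXiv:1902.05627.

Robins JM, Ritov Y. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. Statistics in Medicine. 1997; 16:285–319.

Scott C, Blanchard G, Handy G. Classification with asymmetric label noise: consistency and maximal denoising. Conference on Learning Theory. 2013.

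Steinhardt J, Liang P. Unsupervised risk estimation using only conditional independence structure. 2016. arXiv:1606.05313.

Tsybakov AB. Optimal aggregation of classifiers in statistical learning. Annals of Statistics. 2004; 32:135–166.

Vacek PM. The effect of conditional dependence on the evaluation of diagnostic tests. Biometrics. 1985; 41:959–968.

Wang Y, Chen H, Zeng D, Mauro C, Duan N, Shear MK. Auxiliary marker-assisted classification in the absence of class identifiers. Journal of the American Statistical Association. 2013; 108:553–565.

Wei S, Kosorok MR. Latent supervised learning. Journal of the American Statistical Association. 2013; 108:957–970.

Wu Y, Yang P. Optimal estimation of Gaussian mixtures via denoised method of moments. Annals of Statistics. 2020; 48:1981–2007.

Xiao W, Fang Y, Chen H, Jia S, Calhoun VD, Bi Y. Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. 2026. arXiv:2611.11852.

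## APPENDIX

### Proof of Theorem 1

By symmetry, we may assume that $G$ favors $1$ and $G'$ favors $-1$.

**Model (1).** For a measure $Q$, write $\widehat Q(s)=\int e^{s^Tz}dQ(z)$ for $s\in\mathbb C^r$. Expanding the exponential and applying the Cauchy–Schwarz inequality gives
$$|\widehat Q(s)-\widehat Q'(s)|\le\|\Phi Q-\Phi Q'\|\,\Big\{\sum_{j\ge0}|s|^{2j}/(j!)^{1/2}\Big\}^{1/2}.\tag{A.1}$$
The last factor is bounded on bounded sets.

We need one uniqueness fact. A normal mixture with finitely many covariance matrices and bounded means determines its mixing measure on the space of (mean, covariance) pairs. If not, then $\sum_le^{s^T\Sigma_ls/2}\widehat H_l(s)\equiv0$ for distinct matrices $\Sigma_l$ and nonzero, compactly supported signed measures $H_l$. Choose $v\in\mathbb R^r$ such that every $\widehat H_l(v)$ is nonzero and the numbers $v^T\Sigma_lv$ are distinct. Let $l=1$ index the smallest of these numbers. Then $\widehat H_1(i\omega v)=O(e^{-b\omega^2})$ for real $\omega$ and some $b>0$. The image of $H_1$ under $u\mapsto v^Tu$ thus has an analytic density and compact support, so it vanishes. This contradicts $\widehat H_1(v)\ne0$.

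*Step 1: a limiting configuration.* Suppose that the theorem fails for $c=1/k$, for every $k$. We obtain values $\vartheta_k,\vartheta_k'$ with $\operatorname{dist}\{\mathcal C_0(\vartheta_k),\mathcal C_0(\vartheta'_k)\}\le1/k$. We also obtain pairs $(G_{1,k},G_{-1,k})$ and $(G'_{1,k},G'_{-1,k})$, generating measures $Q_k$ and $Q_k'$, such that
$$E_k=G_{1,k}-G_{-1,k}\ge0,\qquad E_k'=G'_{-1,k}-G'_{1,k}\ge0,$$
$$\|\Phi Q_k-\Phi Q_k'\|<e_k/k,\qquad\text{where } e_k=|E_k|+|E_k'|>0.\tag{A.2}$$
By homogeneity, we may assume that the masses of the four measures sum to $2$. Then $e_k\le2$. Choose also pairs generating elements of $\mathcal C_0(\vartheta_k)$ and $\mathcal C_0(\vartheta_k')$ that are within $2/k$ of each other, and call them the marginal pairs.

The set $\Theta$ is compact when the sets $K$ carry the Hausdorff metric. Along a subsequence, $\vartheta_k\to\vartheta$, $\vartheta_k'\to\vartheta'$, and all the measures converge weakly to limits carried by $K$ or $K'$. Their transforms converge locally uniformly. By (A.1) and the uniqueness fact, the two limiting marginal pairs have the same mixing measure. So do the limits $(G_1,G_{-1})$ and $(G_1',G_{-1}')$.

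*Step 2: the limit is balanced.* Put
$$A_{-1}=K\times\{\Sigma\},\qquad A_1=(K+\delta)\times\{\Sigma+W\},$$
and define $A'_{\pm1}$ likewise. Let $\mathcal B=\{(u,0):|u|\le L\}$. Condition (c.2) says precisely that $\mathcal B$, $\Gamma+\mathcal B$ and $-\Gamma+\mathcal B$ are pairwise disjoint. Moreover, $A_d-A_d\subset\mathcal B$ and $A_1-A_{-1}\subset\Gamma+\mathcal B$, and the same holds for the primed sets.

The common marginal mixing measure gives mass at least $\pi_0$ to each $A_d$. Hence there are points $p_d\in A_d\cap(A_1'\cup A_{-1}')$ for $d=\pm1$. Since $p_1-p_{-1}\in\Gamma+\mathcal B$, disjointness forces $p_1\in A_1'$ and $p_{-1}\in A_{-1}'$. It follows that
$$\Sigma=\Sigma',\qquad W=W',\qquad K\cap K'\ne\emptyset.$$

For $p\in A_1\cup A_1'$ we have $p-p_{-1}\in\Gamma+\mathcal B$, whereas for $p\in A_{-1}\cup A_{-1}'$ we have $p-p_{-1}\in\mathcal B$. These two unions are therefore disjoint. Restrict the common mixing measure of $(G_1,G_{-1})$ and $(G'_1,G'_{-1})$ to each union. We find that $G_{-1}=G_{-1}'$, and that $G_1$ shifted by $\delta$ equals $G_1'$ shifted by $\delta'$. Thus
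$$|G_1|\ge|G_{-1}|=|G_{-1}'|\ge|G_1'|=|G_1|.$$
Since $G_1\ge G_{-1}$ and $G_{-1}'\ge G_1'$ as measures, all four equal a single measure $G_0$ of mass $1/2$. Comparing means gives $\delta=\delta'$. Consequently
$$\lambda_k=e_k+|\gamma_k-\gamma_k'|\to0.$$

*Step 3: linearization at the zeros.* Along a further subsequence, $(E_k+E_k')/\lambda_k$ converges weakly to a nonnegative measure $H$ on $K\cup K'$, and $(\gamma_k-\gamma_k')/\lambda_k\to\dot\gamma$. These limits satisfy
$$|H|+|\dot\gamma|=1.\tag{A.3}$$
If $W\ne0$, let $\mathcal V$ be the set of unit vectors with $v^TWv\ne0$. If $W=0$, let it be the set of unit vectors with $|\delta^Tv|>2L$. In both cases $\mathcal V$ is open in the sphere, and it is nonempty by (c.2).

Fix $v\in\mathcal V$, and let $\zeta\in\mathbb C$ solve $\exp\{q_\gamma(\zeta v)\}=-1$. By Hurwitz's theorem there are points $s_k=\zeta_kv\to s=\zeta v$ with $\exp\{q_{\gamma_k'}(s_k)\}=-1$. As $q_\gamma$ is linear in $\gamma$,
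$$1+e^{q_{\gamma_k}(s_k)}=1-e^{q_{\gamma_k-\gamma_k'}(s_k)}=-\lambda_kq_{\dot\gamma}(s)+o(\lambda_k).$$
At these points,
$$\widehat Q_k(s_k)=e^{s_k^T\Sigma_ks_k/2}\Big[\widehat G_{-1,k}(s_k)\{1+e^{q_{\gamma_k}(s_k)}\}+e^{q_{\gamma_k}(s_k)}\widehat E_k(s_k)\Big],$$
$$\widehat Q_k'(s_k)=e^{s_k^T\Sigma_k's_k/2}\,\widehat E_k'(s_k).$$
The ratios $\widehat E_k(s_k)/\lambda_k$ and $\widehat E'_k(s_k)/\lambda_k$ are bounded, and their sum tends to $\widehat H(s)$. Therefore
$$\frac{\widehat Q_k(s_k)-\widehat Q_k'(s_k)}{\lambda_k}\to-e^{s^T\Sigma s/2}\{\widehat G_0(s)q_{\dot\gamma}(s)+\widehat H(s)\}.$$
By (A.1) and (A.2), the left side tends to zero. Hence the entire function
$$F_v(\zeta)=\widehat G_0(\zeta v)\,q_{\dot\gamma}(\zeta v)+\widehat H(\zeta v)$$
vanishes whenever $q_\gamma(\zeta v)$ is an odd multiple of $i\pi$.

*Step 4: counting zeros.* Since $K$ and $K'$ intersect, their union has diameter at most $2L$. Its projection on $v$ lies in some interval $[b-L,b+L]$. Thus
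$$|e^{-b\zeta}F_v(\zeta)|\le C(1+|\zeta|)^2e^{L|\operatorname{Re}\zeta|}.$$
Suppose that $F_v\not\equiv0$, and let $\nu(y)$ be its number of zeros in $|\zeta|\le y$. Jensen's formula gives
$$\int_1^R\frac{\nu(y)}y\,dy\le\frac{2L}{\pi}R+O(\log R).\tag{A.4}$$

If $W\neq0$, the quadratic equation $q_\gamma(\zeta v)=i\pi j$ has a root of modulus $O(|j|^{1/2})$ for each odd $j$. Different values of $j$ give different roots, so $\nu(y)$ grows at least quadratically. This contradicts (A.4).

If $W=0$, the points $i\pi j/(\delta^Tv)$ with $j$ odd are zeros, so $\nu(y)\ge y|\delta^Tv|/\pi-1$. This also contradicts (A.4), because $|\delta^Tv|>2L$.

Hence $F_v\equiv0$ for all $v\in\mathcal V$. Setting $\zeta=0$ gives $|H|=0$, so $H=0$. Since $\widehat G_0>0$ on $\mathbb R^r$, the polynomial $q_{\dot\gamma}$ vanishes on a nonempty open cone, and so $\dot\gamma=0$. This contradicts (A.3).

**Model (2).** Put $E=G_1-G_{-1}$ and $E'=G'_{-1}-G'_1$. The Fourier transform of $Q_\delta(G)-Q_{\delta'}(G')$ at $\omega$ is
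$$(\widetilde G_1+\widetilde G_{-1})\cos\frac{\omega\delta}2-(\widetilde G'_1+\widetilde G'_{-1})\cos\frac{\omega\delta'}2+i\Big(\widetilde E\sin\frac{\omega\delta}2+\widetilde E'\sin\frac{\omega\delta'}2\Big).$$
Take $\omega=\pi/\max(\delta,\delta')$. Then one cosine vanishes, and both sines are at least $\delta_0/\delta_1$. By the definition of $\mathcal U$, the remaining cosine term is a real multiple of $e^{i\theta}$ for some $|\theta|\le\pi/4$. Multiplying by $e^{-i\theta}$ and taking imaginary parts removes this term. Also,
$$\operatorname{Re}(e^{-i\theta}\widetilde E)\ge\cos\theta\,(\operatorname{Re}\widetilde E-|\operatorname{Im}\widetilde E|)\ge\rho|E|/\sqrt2,$$
and likewise for $E'$. The transform therefore has modulus at least $\rho\delta_0(|E|+|E'|)/(\sqrt2\delta_1)$ at $\omega$. The supremum norm on $[0,\pi/\delta_0]$ is bounded by a constant times the $H^1$ norm, which completes the proof. ∎

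### Proof of Theorem 2

We use two published inequalities, with the usual measurability conventions for VC classes.

The first is Bernstein's inequality in Hilbert space (Pinelis 1994). Let $\xi_i$ be independent centered elements of a separable Hilbert space, with $\|\xi_i\|\le b$ and $\sum_iE\|\xi_i\|^2\le w$. Then $\|\sum_i\xi_i\|\le\sqrt{2wy}+2by/3$ with probability at least $1-2e^{-y}$.

The second follows from the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi 2005, Theorem 5.1). Let a class of sets have at most $\mathcal N$ traces on any $2n$ points, and put $\kappa=4\log(4n\mathcal N)/n$. With probability at least $1-2/n$, every set $S$ in the class satisfies
$$\mathbf P(S)\le2\mathbf P_n(S)+\kappa,\qquad \mathbf P_n(S)\le2\mathbf P(S)+\kappa.$$

*Step 1: conditional means.* In model (1), let $M_x$ be the unit mass at $m(x)$. In model (2), let it be the law of $U$ given $X=x$. For a set $S$ and a function $b:\mathcal X\to[-1,1]$, consider the pair
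$$G_j=\frac1n\sum_{i:X_i\in S}\frac{1+j\,b(X_i)}2\,M_{X_i},\qquad j=\pm1.$$
Let $\mu(S)$ be $\Phi Q_{\vartheta^*}(G)$ for $b=a$. This is the mean of $n^{-1}\sum_{i:X_i\in S}\Phi(Z_i)$ given the features. Let $\mu^d(S)$ be the same quantity for $b=d(da)_+$. The latter pair favors $d$ and has imbalance $\mathbf P_n\{(da)_+I_S\}$. Since $|a-d(da)_+|=(-da)_+$, we have
$$\|\mu(S)-\mu^d(S)\|\le\sigma\,\mathbf P_n\{(-da)_+I_S\}.\tag{A.5}$$

*Step 2: concentration.* Condition on the features. Truncation changes the mean of the embedding by at most $\sigma^2t\,\mathbf P_n(S)$. Apply Bernstein's inequality with $b=2/t$, $w=n\sigma^2\mathbf P_n(S)$ and $y=4n\varepsilon$. Except with probability $2e^{-4n\varepsilon}$,
$$\|\widehat\mu_t(S)-\mu(S)\|\le\sigma^2t\,\mathbf P_n(S)+\sqrt{8\sigma^2\mathbf P_n(S)\varepsilon}+\frac{16\varepsilon}{3t}\le\tau_t(S).\tag{A.6}$$
The same argument without conditioning gives $\|\widehat\mu_t(\mathcal X)-E\Phi(Z)\|\le\tau_t(\mathcal X)$.

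By Sauer's lemma, the sets $S_d(f,g)$ have at most $e^{2n\varepsilon}$ traces on the sample. Also $|\mathcal T|\le n\le e^{n\varepsilon}$. All these bounds therefore hold together with probability at least $1-4/n$, and we work on this event.

Since $E\Phi(Z)\in\mathcal C_0(\vartheta^*)$, the true value is admissible. Taking $t\in\mathcal T\cap[\sqrt\varepsilon,2\sqrt\varepsilon)$ gives
$$\operatorname{dist}\{\mathcal C_0(\widehat\vartheta),\mathcal C_0(\vartheta^*)\}\le(8\sigma^2+16)\sqrt\varepsilon.$$
If the right side exceeds the constant $c$ of Theorem 1, then $\varepsilon$ is bounded below and (3) holds trivially. We may thus apply Theorem 1 to $\widehat\vartheta$ and $\vartheta^*$.

*Step 3: comparison with a fixed rule.* Fix $f\in\mathcal F$ and $u\in(0,1]$. Let $\mathcal E_n(f)=\mathbf P_n[|a|I\{f\ne f^*\}]$. For every $S\subset\{f=d\}$,
$$\mathbf P_n\{(-da)_+I_S\}\le\mathcal E_n(f).\tag{A.7}$$
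By (A.5)–(A.7), $J(\vartheta^*,f)\le\sigma\mathcal E_n(f)$. Hence $J(\widehat\vartheta,\widehat f)\le\sigma\mathcal E_n(f)+\varepsilon$.

Now take $S=S_d(\widehat f,f)$, on which $f=-d$. The point $\mu^{-d}(S)$ comes from a pair for $\vartheta^*$ that favors $-d$. Theorem 1 and the triangle inequality give, for each $t\in\mathcal T$,
$$c\,\mathbf P_n\{(-da)_+I_S\}\le\operatorname{dist}\{\mu^{-d}(S),\mathcal C_d(\widehat\vartheta)\}\le2\sigma\mathcal E_n(f)+2\tau_t(S)+\varepsilon.$$
In addition, $\mathbf P_n\{(da)_+I_S\}\le\mathcal E_n(f)$ by (A.7). Put $T_n=\mathbf P_n[|a|I\{\widehat f\ne f\}]$. Summing over $d$ gives, for a constant $C_1\ge1$,
$$T_n\le C_1\{\mathcal E_n(f)+t\,\mathbf P_n(\widehat f\ne f)+\varepsilon/t\}.$$

Let $t$ be the power of $1/2$ in $(u/(4C_1),u/(2C_1)]$. If $t<1/n$, then $\varepsilon/u>1/(4C_1)$, and the required bound for this $u$ is trivial. Otherwise, use $\mathbf P_n(\widehat f\ne f)\le\mathbf P_n(|a|\le u)+T_n/u$ and move the term in $T_n$ to the left. Since $\mathcal E_n(\widehat f)\le\mathcal E_n(f)+T_n$, we obtain
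$$\mathcal E_n(\widehat f)\le(2C_1+1)\mathcal E_n(f)+u\,\mathbf P_n(|a|\le u)+8C_1^2\varepsilon/u.\tag{A.8}$$

*Step 4: passage to the population.* Apply the relative deviation inequalities to the sets $\{g\ne f^*,|a|>y\}$ and $\{|a|\le y\}$, for $g\in\mathcal F$ and $y\in[0,1]$. Here we can take $\mathcal N=(2n+1)\{(2en/V)^V+1\}$, so $\kappa\le C_2\varepsilon$ for an absolute constant $C_2$. Integrating over $y$ gives
$$\mathcal E(\widehat f)\le2\mathcal E_n(\widehat f)+C_2\varepsilon,\qquad \mathcal E_n(f)\le2\mathcal E(f)+C_2\varepsilon.$$
We also have $\mathbf P_n(|a|\le u)\le2\mathbf P(|a|\le u)+C_2\varepsilon$. Substitute these bounds into (A.8). The exceptional events contribute at most $6/n\le6\varepsilon$ to the expectation. This proves (3). The second assertion follows on taking $u=\varepsilon^{1/(2+\alpha)}$. ∎

### Proof of Theorem 3

(a) Suppose that (c.2)(i) fails, so that $(\delta,0)\in\Gamma$ with $|\delta|\le2L$. Let $X$ be uniform on $\{1,2,3\}$. At these three points, let $Z$ have identity covariance and means $-\delta/2$, $0$ and $\delta/2$. This distribution arises both from
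$$D=(-1,-1,1),\qquad m=(-\delta/2,\ 0,\ -\delta/2),$$
and from
$$D=(-1,1,1),\qquad m=(-\delta/2,\ -\delta,\ -\delta/2),$$
where the entries are the values at $X=1,2,3$. In both cases the range of $m$ has diameter $|\delta|/2\le L$.

Suppose instead that (c.2)(ii) fails for $(\delta,W)$ and $(\delta',-W)$. Choose $\Sigma$ so that $\Sigma$ and $\Sigma+W$ are positive definite, and put $v=(\delta-\delta')/2$. Let $X$ be uniform on $\{1,2\}$, with marker laws $N(0,\Sigma)$ and $N(v,\Sigma+W)$. This distribution arises from $D=(-1,1)$ and $m=(0,v-\delta)$, with baseline covariance $\Sigma$ and disease effect $(\delta,W)$. It also arises from $D=(1,-1)$ and $m=(-\delta',v)$, with baseline covariance $\Sigma+W$ and disease effect $(\delta',-W)$. In both cases the diameter is $|\delta+\delta'|/2\le L$.

In either construction, the two Bayes rules differ on a set of probability at least $1/3$. The two excess errors of any rule thus sum to at least $1/3$, while the observed distributions coincide.

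(b) We use the standard construction for labeled data (cf. Massart and Nédélec 2006). Fix $m=0$, $\gamma$ and $\Sigma$, so that the markers add no information to the labels. Put
$$h=\tfrac12(V/n)^{1/(2+\alpha)},\qquad p=h^\alpha/3.$$
Take $V$ points shattered by $\mathcal F$. Give two of them mass $(1-p)/2$ each, with $a=1$ and $a=-1$ respectively. Give each of the others mass $p/(V-2)$, with $a=\pm h$. Every choice of signs satisfies (c.1) and (4) with $A=1$, and its Bayes rule agrees with a member of $\mathcal F$ on the support.

Two samples whose distributions differ in one sign have Kullback–Leibler divergence at most $4nph^2/(V-2)\le1$. Assouad's lemma and Pinsker's inequality give the lower bound $(1-2^{-1/2})ph/2$, which has the stated order. ∎

### Proof of Theorem 4

The proof combines moment matching (Cai and Low 2011; Wu and Yang 2020) with a prior that varies independently over small cells (Robins and Ritov 1997). Write $\Delta_u$ for the unit mass at $u$ and $\phi$ for the standard normal density.

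*Step 1: moment matching.* Let $k=\lceil3\log n/\log\log n\rceil$, and let $\Pi$ be uniform on the nodes $u_j=jL/k$, $0\le j\le k$. Fix $R\ge\max(1,L)$. Let $\Lambda$ be a signed measure on $[-R,R]$ with total variation at most $2$. With $\ell_j$ the Lagrange polynomials of the nodes, the measure
$$\Lambda_k=\sum_j\Big(\int\ell_j\,d\Lambda\Big)\Delta_{u_j}$$
has the same moments as $\Lambda$ of orders $0,\dots,k$. On $[-R,R]$,
$$|\ell_j|\le\frac{(2R)^k}{(L/k)^k\,j!\,(k-j)!}\le(4eR/L)^k.$$
Thus $\Lambda_k$ has total variation at most $C_0^k$, where $C_0=16eR/L$. The Cauchy–Schwarz inequality and the Hermite expansion of $\phi(z-u)/\phi(z)$ give
$$\|(\Lambda-\Lambda_k)*\phi\|_1^2\le\sum_{j>k}\frac{\{\int u^j\,d(\Lambda-\Lambda_k)\}^2}{j!}\le\frac{4e^{R^2}(C_0R)^{2k}}{k!}=n^{-3+o(1)}.\tag{A.9}$$
Put $h=C_0^{-k}/\{100(k+1)\}$. At each node, $h\Lambda_k$ and $h\Delta_0$ have absolute mass at most that of $\Pi/100$. Moreover, $h/8\ge n^{-C/\log\log n}$ for a suitable $C$.

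*Step 2: priors.* Let $(G_d)$ be positive measures on the nodes whose sum $G$ has mass one. Divide $[0,1]$ into $M$ equal cells, and draw a node from $G$ independently for each cell. On a cell with node $u$, set the direct effect to $u$ and the probability of class $d$ to $G_d(\{u\})/G(\{u\})$.

Except with probability at most $n^2/M$, the $X_i$ fall in distinct cells. Given such features, the markers are independent under the prior mixture and have a common averaged density. Below we construct two priors, indexed by $\pm$, whose averaged densities differ by $2h(\Lambda-\Lambda_k)*\phi$. By (A.9), the two laws of the data are within total variation distance $1/4$ for large $n$ and then large $M$. In each case $R$ is a fixed number large enough to contain the support of $\Lambda$.

*Step 3: the three problems.*

(a) Take $\Lambda=\Delta_\delta$ and
$$G_1^\pm=0.6\,\Pi\pm h\Delta_0,\qquad G_{-1}^\pm=0.4\,\Pi\mp h\Lambda_k.$$
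Under both priors $f^*\equiv1$, so its error rate is one minus the prevalence. As $M\to\infty$, the prevalence converges in prior probability to $0.6\pm h$. Condition each prior on the event that the prevalence is within $h/2$ of this limit. For large $M$, the total variation distance remains at most $1/2$. Under one of the two priors, any estimator then falls on the wrong side of $0.6$ with probability at least $1/4$. Its mean absolute error is at least $h/8$.

(b) Take $\Lambda=\Delta_\delta$. Set $m_1\equiv0$, and let the nodes determine $m_{-1}$. Use
$$G_{-1}^\pm=\tfrac12\Pi\mp h\Lambda_k,\qquad G_1^\pm=\frac{1/2\pm h}{1/2\mp h}\,G_{-1}^\pm .$$
The averaged density is $\{(1/2\pm h)\Delta_\delta+G_{-1}^\pm\}*\phi$, and $a\equiv\pm2h$.

(c) Translate the marker so that $\mu_3=0$. Take $\Lambda=\Pi*(\Delta_{\mu_1}-\Delta_{\mu_2})$ and
$$G_1^\pm=(0.4\pm h)\Pi,\qquad G_2^\pm=(0.4\mp h)\Pi,\qquad G_3^\pm=0.2\,\Pi\mp h\Lambda_k.$$
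The Bayes rule is class 1 everywhere under the first prior and class 2 everywhere under the second.

In both (b) and (c), the two Bayes rules are different constants, and predicting any other class costs at least $h$ at every $x$. Any rule departs from the two Bayes rules on sets whose lengths sum to at least one. The two average excess errors therefore sum to at least $3h/4$, and one of them exceeds $h/8$. ∎
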